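# Recursive estimation for censored data based on weights that are never revised

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a recursive kernel estimator, each observation keeps the bandwidth it received on arrival. Under right censoring it also carries a Kaplan–Meier weight, which later observations keep changing. We ask what it costs to fix the weight on arrival too. The times have continuous laws, and censoring is independent of the lifetime and the covariates. The targets are expectations of bounded functions that vanish beyond a time at which subjects are still at risk. We construct weights, computed on arrival from the times and censoring indicators alone, whose quadratic risk exceeds that of the Kaplan–Meier weights by $(a\sigma^2/2+\kappa/a+o(1))n^{-3/2}$. Here $a>0$ is free and $\sigma^2,\kappa$ are explicit. Among rules of this kind whose excess risk is uniformly $O(n^{-3/2})$, a constant $\alpha\sigma^2+\beta\kappa$ can be guaranteed for all laws and functions if and only if $\alpha\beta\ge 1/2$. Under standard smoothness and bandwidth conditions, the new weights give a conditional density estimator with the limit law found by Khardani and Semmar.

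**AMS 2000 subject classifications:** 62G05, 62G07, 62G20, 62L12, 62N02.

**Keywords and phrases:** Censored data, conditional density, deficiency, Kaplan–Meier weights, lower bound, recursive estimation.

**Contents:** 1. Introduction. 2. Presentation of estimates. 3. Assumptions and main results. 4. Numerical study. 5. Proofs of the intermediate results. References.

## 1. Introduction

Weighting is the simplest way to adapt a statistical method to right-censored data. Each uncensored observation is divided by its estimated probability of escaping censoring, and the same weights then serve for every function of the lifetime and the covariates. With the estimator of Kaplan and Meier [8], this gives the integrals studied in [15]. Their asymptotic variance is at most the one obtained with the true censoring law, an instance of a known benefit of estimated weights [13]. However, when the sample grows, the old weights change and the weighted sums have to be recomputed.

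Recursive kernel estimators were designed to avoid such recomputation [18, 19], and their efficiency for complete data is studied in [5]. Khardani and Semmar [9] combined them with Kaplan–Meier weights to estimate a conditional density; see [14, 10] for later recursive estimators under censoring. Their Remark 2.1 notes that the weights themselves are not recursive. The same limitation is pointed out in [3], where conditional hazards are estimated instead; see also [11]. Other online methods add an estimated influence function specific to the target [16, 12]. These approaches do not supply one set of weights for all targets.

This paper asks whether the weight, like the bandwidth, can be assigned once and for all, and at what statistical cost. The obvious choice is to freeze each Kaplan–Meier weight at its value on arrival. This forfeits the whole benefit of estimated weights, which amounts to losing a fixed fraction of the sample. In the setting of Section 3 we prove the following.

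* If newcomers gradually make up for the revisions that older observations missed, the loss falls to $O(\sqrt n)$ observations. We compute its constant.
* The trade-off between the two terms of this constant is the best possible, among rules that use only the times and indicators and have a uniformly bounded second-order risk.
* If the lifetime and censoring laws overlap, no linear recursion with scalar coefficients follows the Kaplan–Meier weighted estimator, uniformly over bounded functions, at a rate faster than our $n^{-3/4}$. This holds even if the coefficients use the covariates and the future.

The first-order effects have a parametric analogue in forecast evaluation. In the variance formulas of West and McCracken [17], the gain from estimating a nuisance parameter cancels for an expanding window and reappears for a short rolling one. To our knowledge, the weights below, their second-order risk and the lower bounds are new. The proofs borrow the linear-quadratic regulator from control theory [2], the differential inequality of [6], and the integration by parts behind the van Trees inequality [4].

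Section 2 defines the weights. Section 3 states the results and reduces them to lemmas. Section 4 evaluates the constants in an example, and Section 5 proves the lemmas.

## 2. Presentation of estimates

Let $(X_i,T_i,C_i)_{i\ge1}$ be independent copies of $(X,T,C)\in\mathbb R^d\times[0,\infty)^2$, with $d\ge1$. We observe $X_i$ and $Z_i=(Y_i,\delta_i)$, where $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$. A time $\tau>0$ is fixed throughout.

Given weights $W_{i,n}$, the estimators of $\theta=\mathbb Ef(X,T)$ and of the density $g$ of $(X,T)$ are

$$\hat\theta_n^W=\frac1n\sum_{i=1}^nW_{i,n}\delta_if(X_i,Y_i),\qquad 
\hat g_n^W(x,t)=\frac1n\sum_{i=1}^n\frac{W_{i,n}\delta_i}{h_i^{d+1}}K\Big(\frac{x-X_i}{h_i}\Big)L\Big(\frac{t-Y_i}{h_i}\Big).$$

The conditional density $\phi(t|x)$ is estimated by $\hat\phi^W_n=\hat g^W_n/\ell_n$, where $\ell_n(x)=n^{-1}\sum_{i\le n}h_i^{-d}K((x-X_i)/h_i)$.

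The *Kaplan–Meier weights* are $W_{i,n}^{KM}=1/\bar G_n(Y_i-)$, where $\bar G_n$ is the Kaplan–Meier estimator of the survival function of $C$. They give the estimator of [9], the left limit serving only to avoid a zero denominator at the largest observation.

A **rule** is a choice $W_{i,n}=W_i$ in which each $W_i$ is a square-integrable function of $Z_1,\dots,Z_i$. For a rule,

$$\hat\theta^W_n=\frac{n-1}{n}\hat\theta^W_{n-1}+\frac1nW_n\delta_nf(X_n,Y_n),$$

and $\hat g_n^W$ obeys a recursion of the same form.

**The frozen rule.** Put $R_n(t)=\#\{j\le n:Y_j\ge t\}$ and

$$\hat w_n(t)=\prod_{j\le n,\;Y_j<t}\Big(1+\frac{1-\delta_j}{R_n(Y_j)}\Big),\qquad \hat w_0=1 .$$

The frozen rule is $W_n=\hat w_{n-1}(Y_n)$, which equals $W^{KM}_{n,n}$.

**The rule $W^a$.** Fix $a>0$ and let $\gamma_n=\min\{1,1/(a\sqrt n)\}$. Starting from $A_0=0$, define

$$\omega_n=\hat w_{n-1}+\gamma_nA_{n-1},\qquad A_n=\sum_{i=1}^n(\hat w_n-\omega_i),\qquad W_n^a=\omega_n(Y_n).\tag{2.1}$$

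The function $A_n$ records the arrears, that is, the total revision that was never made. Each newcomer receives its Kaplan–Meier weight plus a supplement, given by the function $\tilde u_n=\gamma_nA_{n-1}$.

**The rule $\widetilde W^a$.** The supplements actually paid depend on where the uncensored times happen to fall. To obtain the best constant we cancel these fluctuations afterwards.

Let $I_r=\{i:r^3\le i<(r+1)^3\}$, and let $\hat H_r$ be the measure with mass $\delta_i/|I_r|$ at $Y_i$ for $i\in I_r$. For $r\ge2$, cut $[0,\tau]$ into $N_r=\lceil\log(r+1)\rceil$ equal intervals. For each such cell $c$ and each $t\in c$, put

$$S_r(c)=\sum_{i\in I_r}\Big(\delta_i\tilde u_i(Y_i)\mathbb 1_{\{Y_i\in c\}}-\int_c\tilde u_i\,d\hat H_{r+1}\Big),\qquad 
z_r(t)=\frac{S_r(c)}{|I_{r+2}|\,(\hat H_{r-1}(c)+N_r^{-2})},$$

and let $z_r=0$ beyond $\tau$. We set $\widetilde W_n^a=W_n^a$ for $n<64$, and

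$$\widetilde W^a_n=W^a_n-z_r(Y_n)\qquad\text{for } n\in I_{r+2},\ r\ge2.\tag{2.2}$$

**Remark 2.1.** These rules use no knowledge of $f$, of the law of the data, or of the final sample size. They store step functions of the single variable $t$, and each covariate can be discarded once it has entered the running sums. We make no claim of bounded memory, and the weights are not constrained to be positive.

## 3. Assumptions and main results

Let $F$ and $G$ be the distribution functions of $T$ and $C$. Put $\bar H=\bar F\bar G$, $w=1/\bar G$, $\Lambda=-\log\bar G$ and $dH_1=\bar G\,dF$. Unless limits are shown, integrals against $F$, $H_1$ and $\Gamma$ (defined below) are over $[0,\tau]$.

**Assumption A1.** $F$ and $G$ are continuous, $C$ is independent of $(X,T)$, and $\bar H(\tau)>0$.

**Assumption A2.** The function $f$ is bounded and Borel, and $f(x,t)=0$ for $t>\tau$.

Let $\mathcal P$ be the set of laws satisfying A1, and $\mathcal P_q$ the subset on which $\bar H(\tau)\ge q$. Define

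$$\mu(t)=\mathbb E[f(X,T)\mid T=t],\qquad v(t)=\operatorname{Var}(f(X,T)\mid T=t),\qquad \Gamma(t)=\int_0^t\frac{d\Lambda}{\bar H},$$

$$\sigma^2=\iint\Gamma(t\wedge t')\mu(t)\mu(t')\,dF(t)\,dF(t'),\qquad \kappa=\int vw\Gamma\,dF,\qquad \kappa'=\int\mu^2w\Gamma\,dF-\sigma^2 .$$

The Cauchy–Schwarz inequality gives $\kappa'\ge0$. Finally, let

$$V=\operatorname{Var}\big(\delta\,w(Y)f(X,Y)\big)-\sigma^2,\qquad \mathcal E_n=n^2\,\mathbb E(\hat\theta_n^W-\theta)^2-nV .$$

We write $M$ for a generic constant. For the weights of Section 2, when $P\in\mathcal P_q$ and $|f|\le1$, it depends only on $q$ and $a$. The symbol $O_2(r_n)$ denotes a random variable whose $L^2$ norm $\|\cdot\|$ is at most $Mr_n$. For a random function, this bound is meant at every fixed $t\le\tau$.

**Remark 3.1.** $V$ is the asymptotic variance for the Kaplan–Meier weights, and $V+\sigma^2$ is the variance for the true weights $w(Y_i)$. Thus $\sigma^2$ is the gain from estimating $G$. No smoothness is assumed.

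### 3.1. Second-order risk

**Theorem 3.2.** *Under Assumptions A1 and A2, for every $a>0$:*

(i) *$\mathcal E_n=O(1)$ for the Kaplan–Meier weights, and $\mathcal E_n=\sigma^2n+O(\sqrt n\log n)$ for the frozen rule;*

(ii) *for the rule $W^a$,*
$$\mathcal E_n=\Big(\frac a2\sigma^2+\frac{\kappa+\kappa'}a\Big)\sqrt n+O(n^{1/4});$$

(iii) *for the rule $\widetilde W^a$,*
$$\mathcal E_n=\Big(\frac a2\sigma^2+\frac{\kappa}a\Big)\sqrt n+o(\sqrt n).$$

*The expansions (ii) and (iii) also hold for $n^2\mathbb E(\hat\theta_n^W-\hat\theta_n^{KM})^2$. The $O$-terms are uniform over $P\in\mathcal P_q$ and $|f|\le1$. The remainder in (iii) is $o(\sqrt n)$ for fixed $(P,f)$, and is $O(\sqrt n)$ uniformly.*

**Remark 3.3.** Let $V>0$. If $\mathcal E_n\sim c\sqrt n$, then about $c\sqrt n/V$ extra observations are needed to match the Kaplan–Meier weights. This is the deficiency in the sense of [7]. The infimum over $a$ of the constant in (iii) is $\sqrt{2\sigma^2\kappa}$. It vanishes without censoring, and also when $f$ does not depend on $x$. For a fixed $f$, this cost therefore comes from the combination treated in [9]: recursion, censoring and covariates.

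#### 3.1.1. Proof of Theorem 3.2

Let $m_i(t)=(1-\delta_i)\mathbb 1_{\{Y_i\le t\}}-\Lambda(t\wedge Y_i)$ be the censoring martingale, and put

$$\xi_i(t)=\int_0^t\frac{dm_i}{\bar H},\qquad B_i=\int\xi_i\mu\,dF,\qquad \psi_i=\delta_iw(Y_i)f(X_i,Y_i)-\theta+B_i .$$

On $[0,\tau]$ the process $\xi_i$ is bounded and centred, with covariance $\Gamma(t\wedge t')$. Hence $\mathbb EB_i^2=\sigma^2$. For any weights,

$$n(\hat\theta_n^W-\theta)=\sum_{i=1}^n\psi_i+D_n,\qquad D_n=D_n(f)=\sum_{i=1}^n\big(W_{i,n}-w(Y_i)\big)\delta_if(X_i,Y_i)-\sum_{i=1}^nB_i .\tag{3.1}$$

The theorem follows from (3.1) and the next three lemmas, taken at $s=0$. In them, $\chi$ denotes a bounded function of $t$ that vanishes beyond $\tau$.

**Lemma 3.4.** *Under A1 and A2 there are laws $P_s$, $|s|\le s_0$, with $s_0>0$ and $P_0=P$, having the following properties. They lie in one $\mathcal P_q$ and share $G$ and the law of $X$ given $T$. The density $dP_s/dP$ is bounded and tends to $1$ uniformly as $s\to0$. For any square-integrable weights $W_{i,n}$ that are functions of $Z_1,\dots,Z_n$, the bias*

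$$b_n(s,\chi)=\mathbb E_s\sum_{i=1}^n\big(W_{i,n}-w(Y_i)\big)\delta_i\chi(Y_i)$$

*is continuously differentiable in $s$, and under $P_s$,*

$$\mathcal E_n=\mathbb E_sD_n^2+2\,\partial_sb_n(s,\mu)+2\,b_n(s,wv).\tag{3.2}$$

**Lemma 3.5.** *For the four weightings of Theorem 3.2, $|b_n(0,\chi)|+|\partial_sb_n(0,\chi)|\le M\sup|\chi|$.*

**Lemma 3.6.** *Statements (i)–(iii) of Theorem 3.2, including their uniformity, hold with $\mathbb ED_n^2$ in place of $\mathcal E_n$.*

### 3.2. Lower bounds

The next assumption excludes rules that do well at some laws by having a risk of larger order at others. Both $W^a$ and $\widetilde W^a$ satisfy it.

**Assumption R.** For every $q>0$, $\ \sup\{n^{-1/2}\mathcal E_n:\ n\ge1,\ P\in\mathcal P_q,\ f\text{ as in A2},\ |f|\le1\}<\infty$.

Put $J=\int(\mu^2/v)\,dH_1$, with $0/0=0$.

**Theorem 3.7.** *Let $P$ and $f$ satisfy A1, A2 and $0<J<\infty$.*

(i) *Every rule, even one chosen with knowledge of $P$ and $f$, satisfies*
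$$\limsup_{n\to\infty}\ n^{3/2}\,\mathbb E(\hat\theta_n^W-\hat\theta_n^{KM})^2\ \ge\ \sigma^2\sqrt{2/J}.$$

(ii) *Suppose the rule satisfies R, and let $\epsilon>0$. There is a law $P'\in\mathcal P$ within total variation distance $\epsilon$ of $P$, with the same $G$ and the same law of $X$ given $T$, under which*
$$\limsup_{n\to\infty}\ n^{-1/2}\mathcal E_n\ \ge\ \sigma^2\sqrt{2/J}-\epsilon .$$
*Here $\sigma^2$ and $J$ are computed under $P$.*

For a single $f$, this bound may be smaller than $\sqrt{2\sigma^2\kappa}$. The two agree in the limit for the functions used below, which concentrate near one time. Since one set of weights must serve all $f$, we obtain the following exact statement.

**Corollary 3.8.** *Let $\alpha,\beta\ge0$. A rule satisfying R and*

$$\limsup_{n\to\infty}n^{-1/2}\mathcal E_n\le\alpha\sigma^2+\beta\kappa\qquad\text{for all }P\in\mathcal P\text{ and all }f\text{ satisfying A2}$$

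*exists if and only if $\alpha\beta\ge1/2$.*

These bounds concern a rule that is used at all sample sizes. Nothing is claimed about its risk at one value of $n$ chosen in advance.

#### 3.2.1. Proof of Theorem 3.7

We need two lemmas.

**Lemma 3.9.** *Let $p$ be a probability measure on $[-s_0,s_0]$. Suppose that $\sigma^2\ge\sigma_-^2$ and $J\le J_+<\infty$ under $P_s$ for all $s$ in its support. Then every rule satisfies*
$$\limsup_{n\to\infty} n^{-1/2}\int\mathbb E_sD_n^2\;p(ds)\ge\sigma_-^2\sqrt{2/J_+}.$$

**Lemma 3.10.** *Under R, for each $\chi$, the bias $b_n(s,\chi)$ is $O(n^{1/4})$ for every fixed $s$, and is $O(\sqrt n)$ uniformly in $s$.*

Part (i) follows from Lemma 3.9 with a point mass at $0$, because $D_n=O_2(1)$ for the Kaplan–Meier weights.

For (ii), take a continuously differentiable density $p$ supported in a small interval around $0$. Integrating (3.2) by parts gives

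$$\int\mathcal E_n\,p\,ds=\int\mathbb E_sD_n^2\,p\,ds-2\int b_n(s,\mu)\,p'\,ds+2\int b_n(s,wv)\,p\,ds .$$

By Lemma 3.10 and dominated convergence, the last two terms are $o(\sqrt n)$. By R, $n^{-1/2}\mathcal E_n$ is bounded above, so Fatou's lemma and Lemma 3.9 give

$$\int\limsup_{n\to\infty}n^{-1/2}\mathcal E_n\;p\,ds\ge\sigma_-^2\sqrt{2/J_+}.$$

As the support of $p$ shrinks, we may take $\sigma_-^2\to\sigma^2$ and $J_+\to J$. Some $P'=P_s$ therefore has the required properties. ∎

#### 3.2.2. Proof of Corollary 3.8

If $\alpha\beta\ge1/2$, use $\widetilde W^a$ with $a=2\alpha$.

Conversely, let $X,T,C$ be independent, with $X$ standard normal and $T,C$ standard exponential. For $I=[\tau',\tau]$ with $0<\tau'<\tau$, and for $c>0$, take $f(x,t)=\mathbb 1_I(t)(c+\operatorname{sign}x_1)$. Then $\mu=c\mathbb 1_I$ and $v=\mathbb 1_I$. Thus $\sigma^2=c^2\sigma_I^2$, $\kappa=\kappa_I$ and $J=c^2H_1(I)$, where $\sigma_I^2$ and $\kappa_I$ do not depend on $c$.

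Apply Theorem 3.7(ii) and let $\epsilon\to0$. The values of $\sigma^2$ and $\kappa$ under $P'$ tend to those under $P$, so

$$\alpha c^2\sigma_I^2+\beta\kappa_I\ge c\,\sigma_I^2\sqrt{2/H_1(I)}\qquad\text{for all }c>0 .$$

This forces $\alpha\beta\ge\sigma_I^2/(2\kappa_IH_1(I))$. As $\tau'\uparrow\tau$, both $\sigma_I^2$ and $\kappa_IH_1(I)$ are equivalent to $\Gamma(\tau)(F(\tau)-F(\tau'))^2$. Hence $\alpha\beta\ge1/2$. ∎

### 3.3. General linear recursions

One could also use other step sizes, renormalize the weights, or let them depend on the covariates. None of this improves the order of approximation.

**Theorem 3.11.** *Assume A1 and $\mathbb P(0<F(C)<F(\tau))>0$. Let $\hat\theta_0=0$ and*
$$\hat\theta_n=a_n\hat\theta_{n-1}+a_n'\delta_nf(X_n,Y_n),$$
*where $a_n,a_n'$ are arbitrary real random variables that do not depend on $f$. Then, with $f$ ranging over the functions in A2,*
$$\limsup_{n\to\infty}\ n^{3/2}\sup_{|f|\le1}\mathbb E(\hat\theta_n-\hat\theta_n^{KM})^2>0 .$$

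#### 3.3.1. Proof of Theorem 3.11

The recursion defines weights satisfying $W_{i,n}=\lambda_{l,n}W_{i,l}$ for $i\le l\le n$, with random factors $\lambda_{l,n}$. Suppose that the conclusion fails. Then $\sup_{|f|\le1}\mathbb ED_n(f)^2=o(\sqrt n)$ by Lemma 3.6.

Put $\delta_i'=\delta_i\mathbb 1_{\{Y_i\le\tau\}}$. On functions of $t$ alone, $D_n$ is a finite signed measure whose atoms have masses $(W_{i,n}-w(Y_i))\delta'_i$. Cut $[0,\tau]$ into $k$ equal cells $c$, and let $f$ take independent random signs on them. Averaging over the signs gives $\mathbb E\sum_cD_n(\mathbb 1_c)^2=o(\sqrt n)$, uniformly in $k$. Letting $k\to\infty$ and using Fatou's lemma, we get

$$\mathbb E\sum_{i\le n}\big(W_{i,n}-w(Y_i)\big)^2\delta_i'=o(\sqrt n).\tag{3.3}$$

By the pigeonhole principle there are nonrandom $j,j'\in[n/2,n]$, with $j'-j=\lfloor\sqrt n\rfloor$, such that the terms $j<i\le j'$ contribute $o(1)$ to (3.3).

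Let $l\in\{j,j'\}$. Apply (3.3) at times $l$ and $n$. Both the vector $(W_{i,l}\delta'_i)_{i\le l}$ and its multiple by $\lambda_{l,n}$ lie within Euclidean distance $o_P(n^{1/4})$ of $(w(Y_i)\delta_i')_{i\le l}$. The latter vector has length of exact order $\sqrt n$. Hence $\lambda_{l,n}=1+o_P(n^{-1/4})$.

Now take $f=\mu=(2F-F(\tau))\mathbb 1_{[0,\tau]}$. Then $\theta=0$ and $\sigma^2=\int F^2(F(\tau)-F)^2d\Gamma>0$. Since $\sum_{i\le l}\psi_i=O_P(\sqrt n)$, (3.1) gives

$$\sum_{i\le l}W_{i,n}\delta_i\mu(Y_i)=\lambda_{l,n}\Big(\sum_{i\le l}\psi_i+D_l\Big)=\sum_{i\le l}\psi_i+o_P(n^{1/4}).$$

Subtracting the case $l=j$ from the case $l=j'$ yields

$$\sum_{j<i\le j'}\big(W_{i,n}-w(Y_i)\big)\delta_i\mu(Y_i)=\sum_{j<i\le j'}B_i+o_P(n^{1/4}).$$

The left side is $o_P(n^{1/4})$ by the Cauchy–Schwarz inequality. But $n^{-1/4}\sum_{j<i\le j'}B_i$ converges in law to $\mathcal N(0,\sigma^2)$, a contradiction. ∎

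### 3.4. Asymptotic normality of the conditional density estimator

**Assumption N.**

(i) $K$ and $L$ are bounded and compactly supported, with integral $1$ and vanishing first moments.

(ii) $0<t<\tau$, and $g$ is bounded and of class $C^2$ near $(x,t)$. The density $\ell$ of $X$ is of class $C^2$ near $x$, and $\ell(x)>0$.

(iii) $h_i=h_1i^{-\nu}$ with $1/(d+5)<\nu<1/(d+1)$.

**Theorem 3.12.** *Under A1 and N, for $W=W^a$ or $W=\widetilde W^a$,*

$$\sqrt{nh_n^{d+1}}\big(\hat\phi_n^W(t|x)-\phi(t|x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{\phi(t|x)\int K^2\int L^2}{(1+\nu(d+1))\,\ell(x)\bar G(t)}\Big).$$

*Moreover, $\sqrt n\int_{\mathbb R^{d+1}} f\,(\hat g_n^W-\hat g_n^{KM})\to0$ in probability for every bounded continuous $f$ that vanishes beyond some time $\tau'<\tau$.*

The first limit is that of [9, Theorem 3.7]. The second says that integrals of the estimator of [9] are reproduced at the $\sqrt n$ scale.

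#### 3.4.1. Proof of Theorem 3.12

**Lemma 3.13.** *Let $f^{(1)},f^{(2)},\dots$ be nonrandom functions satisfying A2, with $\mathbb E|f^{(i)}(X,T)|\le\epsilon$. For the weights $W^{KM}$, $W^a$ and $\widetilde W^a$,*

$$\Big\|\sum_{i\le n}\big(W_{i,n}-w(Y_i)\big)\delta_if^{(i)}(X_i,Y_i)\Big\|^2\le M\Big(n\epsilon^2+\sum_{i\le n}i^{-1/2}\,\mathbb Ef^{(i)}(X,T)^2\Big).$$

Any fixed number of initial observations contributes $O_P(1/n)$ to the estimators and can be ignored. Let $\tilde g_n$ be the estimator with the true weights. Apply the lemma to the kernel terms, for which $\epsilon\le M$ and $\mathbb Ef^{(i)}(X,T)^2\le Mh_i^{-d-1}$. This gives $\sqrt{nh_n^{d+1}}(\hat g_n^W-\tilde g_n)(x,t)\to0$ in probability.

The rest is the usual argument for independent summands, as in [9]. The normalized summands of $\tilde g_n$ are bounded by $M(nh_n^{d+1})^{-1/2}\to0$, and

$$nh_n^{d+1}\operatorname{Var}\tilde g_n(x,t)\to\frac{g(x,t)\int K^2\int L^2}{(1+\nu(d+1))\bar G(t)} .$$

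The bias of $\tilde g_n$ is $O(h_n^2)$, and $\ell_n(x)-\ell(x)=O_P(h_n^2+(nh_n^d)^{-1/2})$. Both are negligible, so Lindeberg's theorem gives the first claim.

For the second claim, write $\int f\hat g_n^W=n^{-1}\sum_iW_{i,n}\delta_i(f+f^{(i)})(X_i,Y_i)$, where $f^{(i)}$ is the smoothing error. It tends to $0$ boundedly and vanishes beyond $\tau$ for large $i$. By Lemma 3.13 with $\epsilon$ arbitrarily small, its contributions under $W$ and under $W^{KM}$ differ by $o_P(n^{-1/2})$. The contributions of $f$ differ by $O_P(n^{-3/4})$, by Theorem 3.2. ∎

## 4. Numerical study

We evaluate the asymptotic constants in closed form; no simulation is involved. Let $X,T,C$ be independent, with $X$ standard normal on $\mathbb R$ and $T,C$ exponential with rates $1,\lambda$. Take $\tau=\log4$ and $f(x,t)=\mathbb 1_{\{x>0,\,t\le\tau\}}$. Then $\kappa'=\kappa-\sigma^2$ and

$$\sigma^2=\frac\lambda4\int_1^4\Big(\frac1y-\frac14\Big)^2y^\lambda dy,\qquad \kappa=\frac{\lambda}{4(1+\lambda)}\int_1^4y^{\lambda-2}(y^{1+\lambda}-1)\,dy,$$

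$$V=\frac12\int_1^4y^{\lambda-2}dy-\frac9{64}-\sigma^2,\qquad J=\frac{1-4^{-1-\lambda}}{1+\lambda}.$$

**Table 1.** *Leading term of the number of extra observations needed to match the Kaplan–Meier weights, with the best $a$ for each rule.*

| $\lambda$ | Censoring rate | Frozen rule | $W^a$ | $\widetilde W^a$ | Bound of Theorem 3.7 |
|---|---|---|---|---|---|
| 1/2 | 33% | $0.113\,n$ | $0.46\sqrt n$ | $0.34\sqrt n$ | $0.21\sqrt n$ |
| 1 | 50% | $0.191\,n$ | $1.09\sqrt n$ | $0.79\sqrt n$ | $0.40\sqrt n$ |
| 2 | 67% | $0.261\,n$ | $3.11\sqrt n$ | $2.21\sqrt n$ | $0.64\sqrt n$ |

The simple rule (2.1) already has the optimal order. The last column also covers rules designed for this particular $f$, whereas our rules depend on $f$ only through the choice of $a$.

## 5. Proofs of the intermediate results

We may assume $|f|\le1$. We use the martingale calculus of counting processes [1], and begin with two auxiliary lemmas. Let $Y_{(n)}=\max_{i\le n}Y_i$, with $Y_{(0)}=0$, and let $\bar\xi_n=n^{-1}\sum_{i\le n}\xi_i$.

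**Lemma 5.1.** *On $[0,\tau]$ we have $\hat w_n=w+w\bar\xi_n+O_2(1/n)$. Moreover, $w_n^*(t)=\hat w_n(t)w(t)\bar G(t\wedge Y_{(n)})$ has mean $w(t)$, and $|\hat w_n-w_n^*|\le M(n+1)\mathbb 1_{\{Y_{(n)}<\tau\}}$.*

*Proof.* A telescoping product gives $1\le\hat w_n(t)\le(n+1)/(R_n(t)+1)$, which proves the last bound.

Let $Q(t)=\hat w_n(t+)\bar G(t\wedge Y_{(n)})$ and $m=\sum_{i\le n}m_i$. With the convention $1/0=0$, we have $Q(t)=1+\int_0^tQ_-R_n^{-1}dm$. So $Q$ is a bounded martingale of mean $1$. For fixed $t$, $w_n^*(t)=w(t)Q(t)$ almost surely, which gives the mean of $w_n^*$.

Since $d\langle m\rangle=R_nd\Lambda$,

$$\mathbb E(Q(t)-1)^2=\mathbb E\int_0^t\frac{Q_-^2}{R_n}d\Lambda,\qquad 
\mathbb E\big(Q(t)-1-\bar\xi_n(t)\big)^2=\mathbb E\int_0^t\frac1{R_n}\Big(Q_--\frac{R_n}{n\bar H}\Big)^2d\Lambda .$$

The event $R_n(\tau)<nq/2$ has exponentially small probability, and the integrands are $O(n^2)$ on it. Off this event, $Q_-\le M$ and $1/R_n\le M/n$. The first expression is therefore $O(1/n)$. As $\operatorname{Var}(R_n/(n\bar H))\le M/n$ too, the second is $O(1/n^2)$. ∎

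By (2.1), $A_n=(1-\gamma_n)A_{n-1}+n(\hat w_n-\hat w_{n-1})$. Put $\pi_{jn}=\prod_{j<i\le n}(1-\gamma_i)$. Solving the recursion and telescoping, we obtain

$$A_n=\sum_{j=1}^n\pi_{jn}\,j(\hat w_j-\hat w_{j-1}),\qquad \sum_{j=1}^n\gamma_j\pi_{jn}\le1,\qquad \sum_{i>j}\gamma_i\pi_{j,i-1}\le1 .\tag{5.1}$$

The frozen rule is the case $\gamma_n\equiv0$. Write $u_n=\omega_n-w$ and $e_n=\sum_{j\le n}(w\xi_j-u_j)$.

**Lemma 5.2.** *For the rule $W^a$,*

$$e_n=w\sum_{j\le n}\pi_{jn}\xi_j+O_2(1),\qquad u_n=\gamma_nw\sum_{j<n}\pi_{j,n-1}\xi_j+O_2(n^{-1/2}),\tag{5.2}$$

$$\sum_{j\le n}\pi_{jn}^2=\frac{a\sqrt n}2+O(1),\qquad \mathbb E\,u_n(t)u_n(t')=\frac{w(t)w(t')\Gamma(t\wedge t')}{2a\sqrt n}+O(n^{-3/4}).\tag{5.3}$$

*Proof.* Lemma 5.1 gives $A_n=e_n+O_2(1)$ and $\hat w_{n-1}-w=O_2(\gamma_n)$. Hence $u_n=\gamma_ne_{n-1}+O_2(\gamma_n)$, and

$$e_n=(1-\gamma_n)e_{n-1}+w\xi_n+O_2(\gamma_n).$$

Solving this recursion and using (5.1) gives (5.2).

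The sum $\Pi_n=\sum_{j\le n}\pi_{jn}^2$ satisfies $\Pi_n=(1-\gamma_n)^2\Pi_{n-1}+1$. The sequence $a\sqrt n/2$ satisfies the same recursion up to an error $O(\gamma_n)$, so their difference is bounded, again by (5.1). The covariance formula now follows from (5.2) and the independence of the $\xi_j$. ∎

**Proof of Lemma 3.4.** Let $\Lambda^F=-\log\bar F$ and $k(t)=\bar H(t)^{-1}\int_t^\tau\mu\,dF$. Set $k=w\mu=0$ beyond $\tau$. Then $k(0)=\theta$ and $dk=k\,d\Lambda-(w\mu-k)\,d\Lambda^F$. By Fubini's theorem,

$$B_i=\int_0^\tau k\,dm_i=\theta-\delta_ik(Y_i)-\int_0^{Y_i}(w\mu-k)\,d\Lambda^F .$$

Put $f_i^\circ=\delta_i(f(X_i,Y_i)-\mu(Y_i))$. Then $\psi_i=\psi_i^0+w(Y_i)f_i^\circ$, where

$$\psi_i^0=\delta_i(w\mu-k)(Y_i)-\int_0^{Y_i}(w\mu-k)\,d\Lambda^F .\tag{5.4}$$

This is an integral against the failure martingale, which is orthogonal to $m_i$. Hence $\mathbb E\psi_i^0B_i=0$.

By A1, given all the $Z_j$, the $f_i^\circ$ are independent and centred, with variances $\delta_iv(Y_i)$. It follows that $\mathbb E\psi_iB_i=0$, and so $\mathbb E\psi_i^2=V$. Also

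$$D_n(f)=D_n(\mu)+\sum_{i\le n}\big(W_{i,n}-w(Y_i)\big)f_i^\circ.\tag{5.5}$$

Squaring (3.1) therefore gives, under any law in $\mathcal P$,

$$\mathcal E_n=\mathbb ED_n^2+2\,\mathbb E\Big[\sum_i\big(W_{i,n}-w(Y_i)\big)\delta_i\mu(Y_i)\sum_j\psi_j^0\Big]+2\,\mathbb E\sum_i\big(W_{i,n}-w(Y_i)\big)\delta_i(wv)(Y_i).\tag{5.6}$$

It remains to find a path whose score is $\psi^0$ at every point. For a bounded Borel function $\eta$ vanishing beyond $\tau$, replace $d\Lambda^F$ by $e^\eta d\Lambda^F$. Keep $G$ and the law of $X$ given $T$, so that $w$, $\mu$ and $v$ are unchanged. Let $k_\eta$ be the resulting function $k$. The map $\eta\mapsto k_\eta$ is locally Lipschitz in the supremum norm. By the Picard–Lindelöf theorem,

$$\partial_s\eta_s=w\mu-k_{\eta_s},\qquad\eta_0=0,$$

has a continuously differentiable solution on some interval $[-s_0,s_0]$. Let $P_s$ be the corresponding law.

The likelihood ratio of $Z$ is $\exp\{\delta\eta_s(Y)-\int_0^Y(e^{\eta_s}-1)d\Lambda^F\}$. By (5.4), its logarithmic derivative is $\psi^0$ computed under $P_s$. The ratio and its derivative are bounded, so we may differentiate under the expectation. The middle term of (5.6) is thus $2\partial_sb_n(s,\mu)$. The remaining properties of $P_s$ follow because $\eta_s$ is bounded and tends to $0$ uniformly. ∎

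**Proof of Lemma 3.5.** By (5.1),

$$\sum_{i\le n}\omega_i=n\hat w_n-A_n=\sum_{j=0}^{n-1}c_{jn}\hat w_j,\qquad c_{jn}=(j+1)\pi_{j+1,n}-j\pi_{jn}.$$

Here $\sum_jc_{jn}=n$ and $|c_{jn}|\le j+1$. Since $\omega_i$ is independent of $Z_i$, Lemma 5.1 gives, for $W^a$ and for the frozen rule,

$$b_n(s,\chi)=\sum_{j=0}^{n-1}c_{jn}\,\mathbb E_s\big[(\hat w_j-w_j^*)(Y_{j+1})\,\delta_{j+1}\chi(Y_{j+1})\big].$$

By exchangeability, the same formula holds for $W^{KM}$, with $c_{n-1,n}=n$ and all other coefficients zero.

The variable in brackets does not depend on $s$. It is bounded by $M(j+1)\sup|\chi|$, and it vanishes outside an event of $P$-probability at most $(1-q)^j$. The score of $j+1$ observations is bounded by $M(j+1)$. Both quantities in the lemma are therefore at most $M\sup|\chi|\sum_j(j+1)^3(1-q)^j$.

Finally, under every law, $S_r(c)$ is centred given the blocks before $I_r$. Indeed, both terms of its $i$-th summand have conditional mean $\int_c\tilde u_idH_1$ given $Z_1,\dots,Z_{i-1}$. Hence $\mathbb E_sz_r(t)=0$, and $\widetilde W^a$ has the same bias as $W^a$. ∎

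**Proof of Lemma 3.6.**

*Kaplan–Meier weights.* For later use, let $f=f^{(i)}$ depend on $i$, with conditional mean $\mu^{(i)}$. The weight $W^{KM}_{i,n}$ is the value at $Y_i$ of $\hat w_{n-1}$ computed from the other observations. By Lemma 5.1, conditionally on observation $i$,

$$W^{KM}_{i,n}-w(Y_i)=\frac{w(Y_i)}{n-1}\sum_{j\ne i}\xi_j(Y_i)+O_2(1/n)\qquad\text{on }\{Y_i\le\tau\}.$$

The variables $\delta_iw(Y_i)f^{(i)}(X_i,Y_i)\xi_j(Y_i)-\int\xi_j\mu^{(i)}dF$ are centred given either observation. They are thus uncorrelated for different unordered pairs $\{i,j\}$. Consequently

$$\sum_i\big(W^{KM}_{i,n}-w(Y_i)\big)\delta_if^{(i)}(X_i,Y_i)=\frac1{n-1}\sum_{i\ne j}\int\xi_j\mu^{(i)}dF+O_2\Big(\Big[\frac1n\sum_i\mathbb Ef^{(i)}(X,T)^2\Big]^{1/2}\Big).\tag{5.7}$$

With $f^{(i)}=f$, this says that $D_n=O_2(1)$.

*The frozen rule.* For this rule and for $W^a$, introduce the martingale differences

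$$\zeta_i=u_i(Y_i)\delta_if(X_i,Y_i)-\int u_i\mu\,dH_1 .$$

For the frozen rule, Lemma 5.1 gives $\mathbb E\zeta_i^2\le M/i$ and $\int u_i\mu\,dH_1=\bar B_{i-1}+O_2(1/i)$, where $\bar B_{i-1}$ is the mean of $B_1,\dots,B_{i-1}$. Hence $D_n=-\sum_{i=2}^n(B_i-\bar B_{i-1})+O_2(\log n)$. These summands are uncorrelated, with variances $\sigma^2i/(i-1)$, and (i) follows.

*The rule $W^a$.* By (5.2),

$$D_n=\sum_{i\le n}\zeta_i-\int e_n\mu\,dH_1=\sum_{i\le n}(\zeta_i-\pi_{in}B_i)+O_2(1).\tag{5.8}$$

The summands are orthogonal. By (5.3),

$$\sum_{i\le n}\mathbb E\zeta_i^2=\frac{\kappa+\kappa'}a\sqrt n+O(n^{1/4}),\qquad \sum_{i\le n}\pi_{in}^2\mathbb EB_i^2=\frac a2\sigma^2\sqrt n+O(1).$$

The cross terms total at most $M\sum_i\pi_{in}i^{-1/4}\le Mn^{1/4}\sum_i\gamma_i\pi_{in}\le Mn^{1/4}$. This proves (ii).

*The rule $\widetilde W^a$.* For a function $\chi$ determined by the observations before $i$, write

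$$\tilde\zeta_i(\chi)=\delta_i(\tilde u_i\chi)(Y_i)-\int\tilde u_i\chi\,dH_1 .$$

By Lemmas 5.1 and 5.2, $\tilde u_i=u_i+O_2(i^{-1/2})=O_2(i^{-1/4})$. We have

$$S_r(c)=\sum_{i\in I_r}\tilde\zeta_i(\mathbb 1_c)-S_r'(c),\qquad S_r'(c)=\int_c\Big(\sum_{i\in I_r}\tilde u_i\Big)d(\hat H_{r+1}-H_1).$$

Now $|I_r|$ is of order $r^2$, $u_i=w\xi_i-(e_i-e_{i-1})$, and $e_i=O_2(i^{1/4})$. Hence $\sum_{i\in I_r}\tilde u_i=O_2(r)$. Conditioning on the blocks up to $I_r$ shows that $S'_r(c)$ is conditionally centred and that $S'_r(c)=O_2(1)$. It follows that

$$S_r(c)=O_2(r^{1/4}),\qquad z_r=O_2(N_r^2r^{-7/4}).\tag{5.9}$$

The correction (2.2) subtracts from (5.8) the terms $z_r(Y_i)\delta_if(X_i,Y_i)$, $i\in I_{r+2}$. Replace each by its conditional mean $\int z_r\mu\,dH_1$. The total error is a martingale with second moment at most $M\sum_rr^2N_r^4r^{-7/2}\le M$.

Let $\mu_r$ be the step function equal to $\int_c\mu\,dH_1/(\hat H_{r-1}(c)+N_r^{-2})$ on each cell $c$, and let $\mu_1=0$. Then $|\mu_r|\le N_r^2$, and a complete block $I_{r+2}$ subtracts

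$$|I_{r+2}|\int z_r\mu\,dH_1=\sum_{i\in I_r}\tilde\zeta_i(\mu_r)-\sum_cS_r'(c)\mu_r(c).$$

The last sums are martingale differences in $r$, each $O_2(N_r^3)$, and there are $O(n^{1/3})$ of them. The block containing $n$ contributes $O_2(n^{1/12}\log^2n)$ by (5.9). The same bound holds for the sum of the $\tilde\zeta_i(\mu_r)$ over the indices $i\le n$ of the last three blocks. Writing $r(i)$ for the block of $i$, we obtain for $\widetilde W^a$

$$D_n=\sum_{i\le n}\big(\zeta_i-\tilde\zeta_i(\mu_{r(i)})-\pi_{in}B_i\big)+O_2(n^{1/6}\log^3n).\tag{5.10}$$

For $i\in I_r$, write $\zeta_i-\tilde\zeta_i(\mu_r)=u_i(Y_i)f_i^\circ+\rho_i$. The $\rho_i$ are martingale differences, and

$$\mathbb E\rho_i^2\le\mathbb E\int(u_i\mu-\tilde u_i\mu_r)^2dH_1\le\frac Mi+2\,\mathbb E\int\tilde u_i^2(\mu-\mu_r)^2dH_1 .$$

Let $\bar\mu_r$ be the nonrandom function obtained from $\mu_r$ by replacing $\hat H_{r-1}$ with $H_1$. By Hoeffding's inequality, $\max_c|\hat H_{r-1}(c)-H_1(c)|\le N_r^{-3}$ outside an event whose probability decays faster than any power of $r$. That event is negligible, because $|\tilde u_i|\le i^3$ by (5.1). Off it, $|\mu_r-\bar\mu_r|\le1/N_r$. Therefore

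$$\mathbb E\rho_i^2\le\frac Mi+\frac M{\sqrt i}\Big(N_r^{-2}+\int(\mu-\bar\mu_r)^2dH_1\Big).$$

The last integral is at most $4$, and it tends to $0$. Indeed, the cell averages of $\mu$ converge to $\mu$ in $L^2(H_1)$: this is clear for continuous functions, which are dense, and averaging is a contraction. Moreover, the squared $L^2(H_1)$ distance from these averages to $\bar\mu_r$ is at most $1/N_r$.

So $\|\sum_{i\le n}\rho_i\|$ is $o(n^{1/4})$ for fixed $(P,f)$, and $O(n^{1/4})$ uniformly. What remains of (5.10) is $\sum_iu_i(Y_i)f_i^\circ-\sum_i\pi_{in}B_i$. These two sums are orthogonal. By (5.3), their second moments are $\kappa\sqrt n/a+O(n^{1/4})$ and $a\sigma^2\sqrt n/2+O(1)$. This proves (iii). ∎

**Proof of Lemma 3.9.** Fix $s$. Put $U_n=(W_n-w(Y_n))\delta_n\mathbb 1_{\{Y_n\le\tau\}}$ and

$$x_n=\big(\mathbb E_sD_n(\mu)^2\big)^{1/2},\qquad y_n=\mathbb E_s[U_n^2v(Y_n)],\qquad x_0=0 .$$

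By (5.5), $\mathbb E_sD_n(f)^2=x_n^2+\sum_{i\le n}y_i$. The first term is the error left uncorrected, and the second is the accumulated cost of the corrections.

Because no weight is revised,

$$D_n(\mu)=D_{n-1}(\mu)-B_n+U_n\mu(Y_n).$$

The variable $D_{n-1}(\mu)$ is independent of $Z_n$, and $|B_n|\le M$. Hence $\mathbb E_s(D_{n-1}(\mu)-B_n)^2\ge x_{n-1}^2+\sigma_-^2$. Writing $U_n\mu=(\mu/\sqrt v)(U_n\sqrt v)$ and using the Cauchy–Schwarz inequality, we also get

$$\big|\mathbb E_s[(D_{n-1}(\mu)-B_n)U_n\mu(Y_n)]\big|\le(x_{n-1}+M)\sqrt{J_+y_n}.$$

Expanding $x_n^2$ and dropping $\mathbb E_s(U_n\mu(Y_n))^2$ yields

$$\sigma_-^2\le x_n^2-x_{n-1}^2+2(x_{n-1}+M)\sqrt{J_+y_n}.\tag{5.11}$$

By the Cauchy–Schwarz and Minkowski inequalities, (5.11) remains true when $x_n^2$ and $y_n$ are replaced by their averages under $p$. We make this replacement.

Suppose that $x_n^2+\sum_{i\le n}y_i\le M_0\sqrt n$ for all large $n$, and put $\lambda=\sqrt{J_+/2}$. Then

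$$2(x_{n-1}+M)\sqrt{J_+y_n}\le\lambda n^{-1/2}(x_{n-1}+M)^2+2\lambda n^{1/2}y_n .$$

Divide (5.11) by $n$ and sum over $n\le N$. Summation by parts and the bound $x_n=O(n^{1/4})$ give

$$\sum_{n\le N}\frac{x_n^2-x_{n-1}^2}n=O(1),\qquad \sum_{n\le N}\frac{(x_{n-1}+M)^2}{n^{3/2}}\le\sum_{n\le N}\frac{x_n^2}{n^{3/2}}+O(1),$$

$$2\sum_{n\le N}\frac{y_n}{\sqrt n}\le\sum_{n\le N}\frac{1}{n^{3/2}}\sum_{i\le n}y_i+O(1).$$

Therefore

$$\sigma_-^2\log N\le\lambda\sum_{n\le N}n^{-3/2}\Big(x_n^2+\sum_{i\le n}y_i\Big)+O(1)\le\lambda M_0\log N+O(1).$$

It follows that $M_0\ge\sigma_-^2/\lambda=\sigma_-^2\sqrt{2/J_+}$. ∎

**Proof of Lemma 3.10.** We may assume $|\chi|\le1$. For the target $f=\chi$ we have $b_n(s,\chi)=\mathbb E_sD_n=n\mathbb E_s(\hat\theta_n^W-\theta)$. By R, its square is at most $nV+\mathcal E_n\le Mn$, which is the uniform bound.

Now fix $s$, and apply Lemma 3.4 afresh to the law $P_s$ and the function $\chi$, for which $v=0$. Let $b$ be the bias along this new path. It is defined on an interval $[-s_1,s_1]$ that does not depend on $n$, and $b(0)=b_n(s,\chi)$. By (3.2) and R,

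$$b^2+2b'\le M\sqrt n .$$

Suppose that $b(0)<-\sqrt{2M}\,n^{1/4}$. On $[0,s_1]$ the function $b$ then decreases and satisfies $b'\le-b^2/4$, that is, $(1/b)'\ge1/4$. Since $b(s_1)<0$, this forces $|b(0)|\le4/s_1$. The function $r\mapsto-b(-r)$ satisfies the same inequality, which handles positive $b(0)$. Hence $|b(0)|\le\max\{\sqrt{2M}\,n^{1/4},\,4/s_1\}$. ∎

**Proof of Lemma 3.13.** For $W^{KM}$, use (5.7). Its main term is a sum over $j$ of independent centred variables bounded by $M\epsilon$.

For the two rules, (5.9) gives $z_r=O_2(i^{-1/2})$ for $i\in I_{r+2}$. Thus $W_i-w(Y_i)=u_i^*(Y_i)$, where the function $u_i^*$ is determined by the observations before $i$ and satisfies the second expansion in (5.2). In particular $u_i^*=O_2(i^{-1/4})$.

Subtract from each summand its conditional mean $\int u_i^*\mu^{(i)}dH_1$. The resulting martingale has second moment at most $M\sum_ii^{-1/2}\mathbb Ef^{(i)}(X,T)^2$. By (5.2), the conditional means add up to

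$$\sum_{j<n}\int\xi_j\Big(\sum_{j<i\le n}\gamma_i\pi_{j,i-1}\mu^{(i)}\Big)dF+O_2(\epsilon\sqrt n).$$

These summands are independent and centred, and by (5.1) they are bounded by $M\epsilon$. ∎
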